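# Hardness of the complementarity problem of scalar two-player mean-field-type difference games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of scalar linear-quadratic mean-field-type difference games with affine constraints on the means can be obtained from a linear complementarity problem (LCP) due to Mohapatra and Reddy. We ask whether the scalar state makes this LCP tractable. We consider games with nonnegative weights in which each mean control is confined to a band, possibly of zero width, around a multiple of the mean state. The LCP then always has a solution. We show that finding one exactly is UEOPL-hard, and hence at least as hard as the P-matrix LCP, for two players and time-varying data. The obstruction is a sign change in the slope of the one-step state map: the slopes $1$ and $-\epsilon$ suffice, for any fixed rational $\epsilon\in(0,1]$. Without a sign change, the LCP can be solved for any number of players in time polynomial in the size of the data and the Riccati gains. With one additional constraint at the last stage, deciding solvability is NP-complete.

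## I. Introduction

Mean-field-type difference games describe finitely many decision makers whose dynamics and costs depend on the distributions of the state and the controls [2]. Mohapatra and Reddy [1] studied scalar linear-quadratic games of this kind under affine inequality constraints on the means. They showed that an equilibrium results from any multiplier process that solves a certain LCP. The cost of solving this LCP was not examined.

Complementarity formulations are also available for constrained open-loop difference games [3], [4], and monotone linear-quadratic games can be solved by quadratic programming [5]. For general LCPs, solvability is NP-complete [6]. A chain structure sometimes helps: Hessenberg P-matrix LCPs [7] and two-action games on paths [8] admit polynomial algorithms. With sufficiently many actions, games on paths are PPAD-hard [9]. That proof embeds a two-dimensional fixed-point problem, whereas in [1] only one number travels forward in time. One might therefore expect to guess the terminal state, shoot backward, and bisect. To our knowledge, it has not been asked whether this LCP is in fact easy.

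In this letter we show that it is hard, even for two players who minimize only their control energies. The reduction is from Unique End of Potential Line, the complete problem of the class UEOPL [10]. This class contains the P-matrix LCP. It has no polynomial algorithm if one-way permutations and indistinguishability obfuscation exist [10], [11]. In our construction, a state-dependent control limit folds the one-step map and creates a relay that stores one bit. A bank of relays stores the current node of an exponentially long line, and the terminal state serves as a clock. We also show that without folds, backward shooting does give a polynomial algorithm. All results concern exact solutions of the LCP. Remark 1 relates these to the wider equilibrium notion of [1].

Two devices are borrowed. Packing the wires of a circuit into one real number follows [9]. Computing in three registers and then restoring the borrowed ones follows [12], [13].

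Section II recalls the game and its LCP. Section III proves the hardness theorem. Section IV treats existence, the polynomial case and NP-completeness. Section V gives an example, and Section VI concludes.

*Notation.* A prime on a vector denotes transposition, and $\|\cdot\|$ is the maximum norm. For $\ell\le h$ we put $[t]_\ell^h=\min\{h,\max\{\ell,t\}\}$. The relation $0\le a\perp b\ge0$ means that $a,b\ge0$ and $a'b=0$. Rational numbers are encoded in binary.

## II. Preliminaries

There are $N$ players, and the scalar state evolves for $k=0,\dots,K-1$ by
$$x_{k+1}=a_kx_k+\bar a_k\mathbb E[x_k]+\sum_i\big(b_k^iu_k^i+\bar b_k^i\mathbb E[u_k^i]\big)+c_k+\sigma_kw_k,$$
where $w_k$ is zero-mean noise. Player $i$ minimizes the expectation of
$$\tfrac12\sum_{k\le K}\big(q_k^ix_k^2+\bar q_k^i\mathbb E[x_k]^2\big)+\tfrac12\sum_{k<K}\sum_j\big(r_k^{ij}(u_k^j)^2+\bar r_k^{ij}\mathbb E[u_k^j]^2\big).$$
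Write $X_k=\mathbb E[x_k]$ and $U_k^i=\mathbb E[u_k^i]$. Put $A_k=a_k+\bar a_k$, and define $B_k^i,Q_k^i,R_k^{ij}$ in the same way. Then
$$X_{k+1}=A_kX_k+\sum_iB_k^iU_k^i+c_k,\qquad X_0=\mathbb E[x_0].\tag{1}$$
We use the subclass of [1] in which the constraints are coupled only through the state:
$$\bar m_k^iX_k+\bar n_k^iU_k^i+p_k^i\ge0.\tag{2}$$
Here $\bar m_k^i,\bar n_k^i,p_k^i$ are vectors.

**Assumption 1.** (i) The data are rational, (1)–(2) are feasible, and all entries of $\bar n_k^i$ are nonzero. (ii) The weights $q_k^i,Q_k^i,r_k^{ij},R_k^{ij}$ are nonnegative, and $r_k^{ii},R_k^{ii}>0$.

The LCP of [1] involves only the means. With $\bar A_k=A_k+\sum_jB_k^j\delta_k^j$ and $\bar\alpha_K^i=Q_K^i$, the *gains* $\delta_k^i$ are defined by
$$R_k^{ii}\delta_k^i+B_k^i\bar\alpha_{k+1}^i\bar A_k=0,\tag{3a}$$
$$\bar\alpha_k^i=Q_k^i+\sum_jR_k^{ij}(\delta_k^j)^2+\bar A_k^2\bar\alpha_{k+1}^i.\tag{3b}$$
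Given multipliers $\mu_k^i$, put $\bar c_k=c_k+\sum_jB_k^j\bar\delta_k^j$ and $\beta_K^i=0$. The offsets $\bar\delta_k^i$ are defined by
$$R_k^{ii}\bar\delta_k^i+B_k^i(\bar\alpha_{k+1}^i\bar c_k+\beta_{k+1}^i)=\bar n_k^{i\prime}\mu_k^i,\tag{4a}$$
$$\beta_k^i=\sum_jR_k^{ij}\delta_k^j\bar\delta_k^j+\bar A_k(\bar\alpha_{k+1}^i\bar c_k+\beta_{k+1}^i)-(\bar m_k^i+\bar n_k^i\delta_k^i)'\mu_k^i.\tag{4b}$$
The terms of (4b) containing $\bar\delta_k^i$ cancel by (3a), and [1] omits them. By induction $\bar\alpha_k^i\ge0$, so the linear systems (3a) and (4a) have determinant
$$\prod_iR_k^{ii}\cdot\Big(1+\sum_i(B_k^i)^2\bar\alpha_{k+1}^i/R_k^{ii}\Big)>0.$$
Setting $U_k^i=\delta_k^iX_k+\bar\delta_k^i$ in (1) therefore makes $X$ and $U$ affine functions of $\mu$. The problem to be solved is
$$\mathrm{LCP}:\qquad0\le\bar m_k^iX_k+\bar n_k^iU_k^i+p_k^i\ \perp\ \mu_k^i\ge0\quad\text{for all }i,k.\tag{5}$$
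Every solution gives an equilibrium [1, Theorem 1]. An *instance* consists of the game data together with the gains. In our hard instances all gains are zero.

**Lemma 1.** Under Assumption 1, $\mu$ solves the LCP if and only if there are $X,U,\lambda$ satisfying (1), (5), $\lambda_K^i=Q_K^iX_K$ and
$$R_k^{ii}U_k^i+B_k^i\lambda_{k+1}^i=\bar n_k^{i\prime}\mu_k^i,\tag{6a}$$
$$\lambda_k^i=Q_k^iX_k+A_k\lambda_{k+1}^i+\sum_{j\ne i}\delta_k^j\big(R_k^{ij}U_k^j+B_k^j\lambda_{k+1}^i\big)-\bar m_k^{i\prime}\mu_k^i.\tag{6b}$$

*Proof.* Make the invertible substitution $U_k^i=\delta_k^iX_k+\bar\delta_k^i$, $\lambda_k^i=\bar\alpha_k^iX_k+\beta_k^i$. Then (1) reads $X_{k+1}=\bar A_kX_k+\bar c_k$, and (6a) is $X_k$ times (3a) plus (4a). Given (6a), equation (6b) is equivalent to
$$\lambda_k^i=Q_k^iX_k+\sum_jR_k^{ij}\delta_k^jU_k^j+\bar A_k\lambda_{k+1}^i-(\bar m_k^i+\bar n_k^i\delta_k^i)'\mu_k^i.$$
This is $X_k$ times (3b) plus (4b). ∎

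**Definition 1.** A *band game* is a game satisfying Assumption 1 whose constraints are
$$\ell_k^i\le U_k^i-m_k^iX_k\le h_k^i,\qquad\text{with }\ell_k^i\le h_k^i.$$
The *slopes* of stage $k$ are the numbers $A_k+\sum_{i\in I}B_k^im_k^i$, where $I$ ranges over the sets of players that contain every $i$ with $\ell_k^i=h_k^i$. A stage is a *fold* if it has both a positive and a negative slope.

Band constraints are always feasible. The generation limits in the microgrid example of [1] are bands with $m_k^i=0$. For a band, $\bar n_k^i=(1,-1)'$ and $\bar m_k^i=-m_k^i\bar n_k^i$. Hence multipliers satisfying (5) and (6a) exist exactly when
$$U_k^i=m_k^iX_k+\big[-B_k^i\lambda_{k+1}^i/R_k^{ii}-m_k^iX_k\big]_{\ell_k^i}^{h_k^i}.\tag{7a}$$
They can be taken as the positive and negative parts of the left side of (6a). The last term of (6b) becomes
$$-\bar m_k^{i\prime}\mu_k^i=m_k^i\big(R_k^{ii}U_k^i+B_k^i\lambda_{k+1}^i\big).\tag{7b}$$

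We reduce from the following problem, which defines UEOPL.

**Definition 2** ([10, Definition 12]). We are given circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^{n_1}-1\}$ with $P(0^n)=0^n\ne S(0^n)$ and $V(0^n)=0$. An *answer* is one of the following.

- (U1) A node $v$ with $P(S(v))\ne v$.
- (UV1) A node $v$ with $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))\le V(v)$.
- (UV2) A node $v\ne0^n$ with $S(P(v))\ne v$.
- (UV3) Distinct nodes $v,\tilde v$, neither fixed by $S$, with $V(v)=V(\tilde v)$ or $V(v)<V(\tilde v)<V(S(v))$.

## III. Main result

**Theorem 1.** Fix a rational $\epsilon\in(0,1]$. Finding a solution of the LCP is UEOPL-hard for two-player band games in which

1. $\mathbb E[x_0]=0$, all $c_k=0$, and player $i$ has cost $\frac12\sum_k(u_k^i)^2$;
2. every slope of every stage is $1$ or $-\epsilon$.

*Proof.* The proof has five steps.

**Step 1 – (Stages as instructions):** With these costs, (3) gives $\bar\alpha=\delta=0$. By Lemma 1 and (7), the LCP amounts to $X_0=0$, $\lambda_K=0$ and, at each stage,
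$$U^i=m^iX_k+[-B^i\lambda_{k+1}^i-m^iX_k]_{\ell^i}^{h^i},$$
$$X_{k+1}=AX_k+B^1U^1+B^2U^2,\qquad\lambda_k^i=A\lambda_{k+1}^i+m^i(U^i+B^i\lambda_{k+1}^i).$$
We read a stage backward in time, as an operation on the three registers $(X,Y,Z)=(X,\lambda^1,\lambda^2)$. A game is then a nondeterministic program. Solutions of the LCP correspond to runs that start at $(\xi,0,0)$, for some $\xi\in\mathbb R$, and end with $X=0$.

We use four types of stage. Unlisted data have the values $A=1$ and $B^i=m^i=\ell^i=h^i=0$. Put $\nu(t)=t-(1+\epsilon)[t]_{-1}^1$.

| Type | Data | Backward effect |
|---|---|---|
| T1 | $B^i=1$, $(\ell^i,h^i)=(-h,-\ell)$ | $X\leftarrow X+[\lambda^i]_\ell^h$ |
| T2 | $m^i=1$, $(\ell^i,h^i)=(-h,-\ell)$ | $\lambda^i\leftarrow\lambda^i+X-[X]_\ell^h$ |
| T3 | $A=\kappa_1+\kappa_2-1$; $m^i=1$, $B^i=\kappa_i-A$ for both $i$ | $\lambda^i\leftarrow\kappa_i\lambda^i+X$ for both $i$ |
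| T4 | $A=-\epsilon$, $B^2=1+\epsilon$, $m^2=1$, $(\ell^2,h^2)=(-1,1)$ | $(X,Y,0)\mapsto(t,-\epsilon Y,t-[t]_{-1}^1)$ for any $t\in\nu^{-1}(X)$ |

The effects follow by substitution. Types T1–T3 have the single slope $1$, and T4 has the slopes $1$ and $-\epsilon$.

Call $\phi:\mathbb R\to\mathbb R$ *simple* if it is bounded, continuous and piecewise affine, and is given by a list of rational breakpoints and values. Such a function is a linear combination of functions $[\cdot]_\ell^h$. The four stage types provide three instructions.

*Scaling:* multiply $Y$ and $Z$ by arbitrary rationals $\kappa_1,\kappa_2$. Use T3 with $(-\kappa_1,-\kappa_2)$ and then with $(-1,-1)$.

*Shear:* $\rho\leftarrow\rho+\phi(\rho_1)$, for distinct registers $\rho,\rho_1$ and simple $\phi$. Conjugating T1 by scalings adds any multiple of $[\lambda^i]_\ell^h$ to $X$. Conjugating T2 adds any multiple of $X-[X]_\ell^h$ to $\lambda^i$. This includes multiples of $X$, by taking $\ell=h=0$, and hence multiples of $[X]_\ell^h$. Finally, for $j\ne i$, the sequence
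$$\lambda^i\leftarrow\lambda^i-X,\quad X\leftarrow X+\phi(\lambda^j),\quad\lambda^i\leftarrow\lambda^i+X,\quad X\leftarrow X-\phi(\lambda^j)$$
adds $\phi(\lambda^j)$ to $\lambda^i$.

*Relay:* leave $X=\omega$ and $Y$ unchanged, and set $Z$ to $z=[t]_{-1}^1$ for any $t\in\nu^{-1}(\omega)$. To do this, scale $Z$ by $0$, apply T4, and scale $(Y,Z)$ by $(-1/\epsilon,0)$. Then add $[X]_{-1}^1$ to $Z$ and subtract $(1+\epsilon)[Z]_{-1}^1$ from $X$. The definition of $\nu$ gives
$$|z|<1\ \Rightarrow\ \omega=-\epsilon z,\qquad|\omega|>\epsilon\ \Rightarrow\ z=\operatorname{sgn}\omega.\tag{8}$$

In Step 2 we also scale $X$ by nonzero constants, and always undo this before a relay or the end of the program. No stage is needed for this, because the accumulated factor can be absorbed into the functions $\phi$ of the intervening shears.

**Step 2 – (Evaluating circuits in three registers):** A *chain* is a composition of simple functions. Let $F:\{0,\dots,2^L-1\}\to\{0,1\}$, with $L\ge2$, be given by a circuit of fan-in two. We first express the linear interpolant of $F$ through chains.

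Regard an integer as a binary word of known length, and consider three operations:

- moving the leading digit to the end;
- exchanging the two leading digits;
- prepending a Boolean function of the two leading digits.

Each operation is affine on each of at most four blocks of consecutive integers, so it extends to a simple function. The first two produce any permutation of the digits in polynomially many steps. We can therefore evaluate the gates one at a time and finally extract the leading digit. This gives a chain $\Gamma:\mathbb R\to[0,1]$ of polynomial size that agrees with $F$ on its domain.

For $\pi\in\{-1,\dots,3\}$ there is a chain $\Delta_\pi$ equal to $\operatorname{dist}(y,\pi+4\mathbb Z)$ on $[0,2^L-1]$. Start with $t=y-\pi+4$, apply $t\mapsto|t-2^l|$ for $l=L,\dots,2$, and finish with $2-|t-2|$. Here and below, an unbounded piecewise affine map is made constant outside the interval on which it is needed. Define
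$$\widehat F(y)=\sum_{\pi=0}^3\Big[\Gamma\big(y+1-\Delta_{\pi-1}(y)\big)-\Delta_\pi(y)\Big]_0^1.\tag{9}$$
Let $y\in[0,2^L-1]$. If $|y-p|<1$ for an integer $p\equiv\pi\pmod4$, the argument of $\Gamma$ is $p$, and the term equals $F(p)(1-|y-p|)$. Otherwise $\Delta_\pi(y)\ge1$ and the term vanishes. So $\widehat F$ is the linear interpolant of $F$ on this interval. Taking differences, we obtain interpolants of $\{-1,0,1\}$-valued functions as well.

Say that a program *$\zeta$-implements* an operation if, on every input $\mathbf r\in\mathbb R^3$, its output is within $\zeta(1+\|\mathbf r\|)$ of the exact one.

*Claim.* Let $\Phi$ be built from chains by a bounded number of sums and compositions, and let $0<\zeta<1$. For distinct registers $\rho,\rho_1$, the operation $\rho\leftarrow\rho+\Phi(\rho_1)$ has a $\zeta$-implementation by scalings and shears. It can be constructed in time polynomial in the size of $\Phi$ and $\log(1/\zeta)$.

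To prove the claim, let $\rho_2$ be the third register. Let $\Lambda$ bound the values and Lipschitz constants of all subexpressions and subchains. It can be chosen with polynomially many bits.

Suppose first that $\Phi=\phi_J\circ\dots\circ\phi_1$ is a chain. Name the registers cyclically by $\rho_{l+2}=\rho_l$, and take $0<\kappa\le\frac12$. Execute
$$\rho_{l+1}\leftarrow\kappa\rho_{l+1}+\phi_l(\rho_l),\qquad l=1,\dots,J-1.\tag{10}$$
Add $\phi_J(\rho_J)$ to $\rho$, and then undo (10) in reverse order. This restores $\rho_1$ and $\rho_2$ exactly. During (10) both are bounded by $\|\mathbf r\|+2\Lambda$. The error in $\rho$ is thus at most $J\Lambda\kappa(\|\mathbf r\|+2\Lambda)$, and a $\kappa$ with polynomially many bits suffices.

For a sum, perform the two operations in turn. For $\Phi=\Phi_2\circ\Phi_1$, use
$$\rho_2\leftarrow\kappa\rho_2,\quad\rho_2\leftarrow\rho_2+\Phi_1(\rho_1),\quad\rho\leftarrow\rho+\Phi_2(\rho_2),\quad\rho_2\leftarrow\rho_2-\Phi_1(\rho_1),\quad\rho_2\leftarrow\rho_2/\kappa.$$
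Executed exactly, this sequence has error at most $\Lambda\kappa\|\mathbf r\|$. Take $\kappa=\zeta/(2\Lambda)$.

In both cases we have at most five maps, whose Lipschitz constants and values at $0$ are bounded by numbers with polynomially many bits. Replacing the operations that involve $\Phi_1,\Phi_2$ by $\zeta_1$-implementations adds an error of at most $C_1\zeta_1(1+\|\mathbf r\|)$. Here $C_1$ has polynomially many bits and is independent of $\zeta_1\le1$. Take $\zeta_1=\zeta/(2C_1)$. The recursion has bounded depth, so the claim follows.

**Step 3 – (A schedule for the line):** Take an instance of Definition 2. Call $v$ *regular* if $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))>V(v)$.

An irregular node not fixed by $S$ is an answer of type (U1) or (UV1). We may therefore assume that $0^n$ is regular. If $v$ is regular and $S(v)$ is fixed by $S$, then $S(v)$ is an answer of type (U1). Hence every irregular successor of a regular node is an answer.

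Let $\operatorname{int}(v)$ be the integer whose digit of weight $2^{j-1}$ is the $j$th bit of $v$. Put
$$\operatorname{key}(v)=2^nV(v)+\operatorname{int}(v)<\Theta:=2^{n+n_1}.$$
Call $v$ *live* at $\theta\in\{0,\dots,\Theta\}$ if it is regular and $\operatorname{key}(v)\le\theta<\operatorname{key}(S(v))$. Then $0^n$ is live at $0$, and no node is live at $\Theta$.

Call $\theta\ge1$ a *move from $v$ to $\tilde v$* if both nodes are regular, $\tilde v=S(v)$ and $\theta=\operatorname{key}(\tilde v)$. In that case $v$ is live at $\theta-1$ and $\tilde v$ is live at $\theta$. Moves are recognized in polynomial time, since $\tilde v$ is given by the last $n$ digits of $\theta$ and $v=P(\tilde v)$.

Each of the following yields an answer in polynomial time.

(a) *A node $v$ that is live at exactly one of $\theta-1,\theta$, where $\theta$ is not a move.* If $\theta=\operatorname{key}(S(v))$, then $S(v)$ is irregular and is an answer. Otherwise $\theta=\operatorname{key}(v)$, so $v\ne0^n$. If $S(P(v))\ne v$, we have (UV2). If $S(P(v))=v$, then $P(v)$ is irregular and not fixed by $S$, so it is an answer.

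(b) *Two nodes $v,\tilde v$ that are live at the same $\theta$.* We may assume $\operatorname{key}(v)<\operatorname{key}(\tilde v)<\operatorname{key}(S(v))$. Then $\tilde v\ne S(v)$ and $V(v)\le V(\tilde v)\le V(S(v))$. If the last inequality is strict, $(v,\tilde v)$ satisfies (UV3). Otherwise, either $S(v)$ is irregular or $(\tilde v,S(v))$ satisfies (UV3).

From now on we write nodes as vectors in $\{-1,1\}^n$, with $-1$ for the bit $0$, and denote the source by $v^0$. A *frame* is a triple $(s,G,\theta)$, where $s$ is a node or the zero vector $\mathbf 0$, and $G\in\{0,1\}$. The schedule begins with $(v^0,0,0)$ and $(\mathbf 0,0,0)$. For each $\theta=1,\dots,\Theta$ it continues with five frames. If $\theta$ is a move from $v$ to $\tilde v$, they are
$$(v,0,\theta-1),\ \ (v,1,\theta-1),\ \ (\tilde v,1,\theta),\ \ (\tilde v,0,\theta),\ \ (\mathbf 0,0,\theta).$$
Otherwise all five equal $(\mathbf 0,0,\theta)$. Number the frames by $\tau=0,\dots,T$, where $T=5\Theta+1$.

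Let $d$ be least with $2^d>T$, and put $L=d+n$. For $p=\tau+2^d\operatorname{int}(v)$ with $0\le\tau\le T$, let $s_j(p)$ and $G(p)$ be the entries of frame $\tau$. Let $\chi(p)=1$ if $v$ is live at that frame's $\theta$, and $\chi(p)=-1$ otherwise. For the remaining $p<2^L$, let these functions be zero. They all have circuits of polynomial size, so Step 2 provides interpolants $\hat s_j,\widehat G,\hat\chi$.

**Step 4 – (The game):** Put $\gamma=\epsilon/(4n+4)$ and $\psi(z)=[4-4|z|]_0^2$. Consider the following program.

1. Add $[X]_0^T$ to $Y$. Subtract $[Y]_0^T$ and then $(2n+2)\gamma\widehat G(Y)$ from $X$.
2. For $j=1,\dots,n$:
   - add $2\hat s_j(Y)$ to $X$, apply the relay, and subtract $2\hat s_j(Y)$ from $X$;
   - add $\gamma\psi(Z)$ to $X$, and add $2^{d+j-1}[2Z]_0^1$ to $Y$.
3. Subtract $\gamma\hat\chi(Y)$ from $X$.

The game is obtained by $\zeta$-implementing the instructions that contain an interpolant, with $\zeta$ chosen below.

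Take a run of the game from $(\xi,0,0)$. Let $\omega_j$ and $z_j$ be the input and output of its $j$th relay. The associated *ideal run* has the same start and executes every instruction exactly, except that at the $j$th relay it just sets $Z=z_j$. Put
$$y=[\xi]_0^T,\qquad e=\xi-y,\qquad Y_j=y+\sum_{l\le j}2^{d+l-1}[2z_l]_0^1\in[0,2^L-1].$$
The ideal run ends with $X=e-\gamma f$, where
$$f=(2n+2)\widehat G(y)+\hat\chi(Y_n)-\sum_j\psi(z_j),\qquad|f|\le2n+3.\tag{11}$$

There are $O(n)$ ideal instructions. Each is Lipschitz and increases the norm by a bounded amount. So, between instructions, the two runs differ by at most $C\zeta(1+|\xi|)$. The constant $C$ is computable in polynomial time and is independent of $\zeta\le1$. Choose $\zeta$ with $C\zeta(T+2)=\gamma/2$. The game is then constructed in polynomial time.

Suppose the actual run ends with $X=0$. Then $|e-\gamma f|\le\frac\gamma2\max\{1,|e|\}$. Since $\gamma|f|\le\frac58$ and $\gamma\le\frac18$, this forces $|e|\le1$. Hence the runs differ by at most $\gamma/2$, and
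$$|e-\gamma f|\le\gamma/2.\tag{12}$$
Just before the $j$th relay, the ideal value of $X$ is
$$2\hat s_j(Y_{j-1})+(e-\gamma f)+\gamma\Big(\hat\chi(Y_n)-\sum_{l\ge j}\psi(z_l)\Big).$$
Therefore $|\omega_j-2\hat s_j(Y_{j-1})|\le(2n+2)\gamma=\epsilon/2$. If $|z_l|\ge\frac12$ for all $l<j$, then $Y_{j-1}-y$ is a multiple of $2^d$. Consequently,
$$|z_l|\ge\tfrac12\text{ for all }l<j\quad\Longrightarrow\quad|\omega_j-2\hat s_j(y)|\le\epsilon/2.\tag{13}$$

**Step 5 – (Recovering an answer):** We use three consequences of (11).

(i) If $\widehat G(y)=1$, then $f\ge(2n+2)-1-2n=1$.

(ii) Suppose $y=0$, or $y$ lies between consecutive frames with the same node $s=v$. In the first case put $v=v^0$. Then $\hat s(y)=v$, and induction with (8) and (13) gives $z=v$. The node $v$ is live in these frames, so $f\ge1$.

(iii) If $\widehat G(y)=0$ and some $|z_j|\le\frac12$, then $f\le1-2=-1$.

If $\xi\le0$, then $e\le0$ and (12) gives $f\le\frac12$, contrary to (ii). If $\xi\ge T$, then (12) gives $f\ge-\frac12$. By (iii), all $|z_j|>\frac12$. No node is live at $\Theta$, so $\hat\chi(Y_n)=-1$ and $f\le-1$, again a contradiction. Hence $e=0$ and $|f|\le\frac12$.

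Choose consecutive frames with $\tau\le y\le\tau+1$. By (i), (ii) and the form of the schedule, both have $G=0$ and at least one has $s=\mathbf 0$. By (iii), all $|z_j|>\frac12$. Define the node $v^*$ by $v_j^*=\operatorname{sgn}z_j$, so that $Y_n=y+2^d\operatorname{int}(v^*)$. We have
$$v_j^*\hat s_j(y)\ge0\quad\Longrightarrow\quad\psi(z_j)=0.\tag{14}$$
Indeed, if $|z_j|<1$, then (8) gives $v_j^*\omega_j=-\epsilon|z_j|<-\epsilon/2$, and (13) gives $v_j^*\hat s_j(y)<0$.

Suppose both frames have $s=\mathbf 0$. By (14), $f=\hat\chi(Y_n)$. Since $|f|<1$, the node $v^*$ is live in exactly one of the two frames. Their last entries are therefore $\theta-1$ and $\theta$, where $\theta$ is not a move. So (a) applies.

Otherwise one frame has $s=v$. Then both frames have the same $\theta$, and $v$ is live at $\theta$. If $v^*=v$, then (14) gives $f=1$. If $v^*$ is not live at $\theta$, then $f\le-1$. Both are impossible, so (b) applies.

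The numbers $\xi,z_1,\dots,z_n$ are obtained from a solution $\mu$ by the linear recursions (1) and (6). Thus every solution of the LCP yields an answer in polynomial time. ∎

**Remark 1.** In these games the gains vanish, and (5)–(6) are the optimality conditions of two convex quadratic programs. The solutions of the LCP therefore give exactly the open-loop profiles at which each player is optimal subject to that player's own constraints. The definition of equilibrium in [1] also excludes deviations that violate the other player's constraints, and so admits more equilibria. Here a minimizer of the total cost is such an equilibrium, and it is easy to compute. Theorem 1 concerns the equilibria supported by a multiplier process, which are those produced by the method of [1].

**Remark 2.** The number of players is the smallest possible. For $N=1$, Lemma 1 identifies the LCP with the optimality conditions of one convex quadratic program, which is solvable in polynomial time.

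## IV. Solvability

We now show that the search problem of Theorem 1 always has a solution, and that its hardness depends on the negative slope.

In a band game, put $D_k^i=U_k^i-m_k^iX_k$. Let $\Pi$ be the projection onto the box $\mathcal B=\prod_{i,k}[\ell_k^i,h_k^i]$. Given $D$, equation (1) determines $X$ and $U$, and then (6b) and (7b) determine $\lambda$. Hence
$$W_k^i(D)=-B_k^i\lambda_{k+1}^i/R_k^{ii}-m_k^iX_k$$
is an affine function of $D$, with coefficients computable in polynomial time. By (7a), the LCP is equivalent to
$$D=\Pi W(D).\tag{15}$$

**Theorem 2.** For band games with any number of players, the LCP has a solution, and finding one is in PPAD. If no stage is a fold, a solution can be found in time polynomial in the size of the data and the gains.

*Proof.* Brouwer's theorem gives a solution of (15). Finding an exact fixed point of a self-map of a box is in PPAD when the map is a circuit of additions, maxima, minima, rational constants and multiplications by such constants [14]. This proves the first assertion.

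For the second, it suffices to solve (15) approximately. Given $D$, record whether each coordinate of $W(D)$ lies below, within or above its interval. On the closed polyhedron with this pattern, minimizing the residual $\|D-\Pi W(D)\|$ is a linear program. By Cramer's rule, its value is either $0$ or at least some $\gamma_0>0$, which has polynomially many bits and is independent of the pattern. So any $D$ with residual below $\gamma_0$ yields an exact solution.

Choose $\varsigma_k\in\{-1,1\}$ so that $\varsigma_k$ times every slope of stage $k$ is nonnegative. For $0<\zeta\le1$, replace $A_k$ by $A_k+\varsigma_k\zeta$ in (1) only. Fix $\lambda_{k+1}$ and substitute (7a). Then $X_{k+1}$ is a continuous function of $X_k$ with at most $2N+1$ affine pieces. Their slopes have the same sign and modulus at least $\zeta$, so this function is invertible.

Starting from $X_K=\xi$ and $\lambda_K^i=Q_K^i\xi$, we thus obtain a unique backward trajectory, ending at a value $X_0(\xi)$. Each backward step is continuous and piecewise affine, with coefficients of size polynomial in the instance and $\log(1/\zeta)$. So $X_0(\xi)$ is computable in polynomial time, and its Lipschitz constant has polynomially many bits.

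Along this trajectory $D\in\mathcal B$. Writing the perturbed dynamics in terms of $D$ gives
$$|\xi-EX_0(\xi)|\le M,\qquad E=\prod_k\Big(A_k+\varsigma_k\zeta+\sum_iB_k^im_k^i\Big),\qquad0<|E|\le M.$$
Here $M$ has polynomially many bits and is independent of $\zeta$. Hence $X_0(\xi)-\mathbb E[x_0]$ has opposite signs at $\xi=\pm M(2+|\mathbb E[x_0]|)$. Bisection finds a $\xi$ with $|X_0(\xi)-\mathbb E[x_0]|\le\zeta$ in polynomial time.

Let $D$ belong to that trajectory. The unperturbed states and costates generated by $D$ from $\mathbb E[x_0]$ differ from it by at most $M_1\zeta$. So the residual of $D$ is at most $M_2\zeta$. Both constants have polynomially many bits and are independent of $\zeta$. Taking $\zeta<\gamma_0/M_2$ completes the proof. ∎

One constraint beyond the bands makes the existence of a multiplier process hard to decide.

**Theorem 3.** Deciding whether the LCP has a solution is NP-complete for two-player games satisfying Assumption 1. This holds for band games in which one player has one additional equality constraint at the last stage.

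*Proof.* The complementarity pattern is a certificate that can be checked by linear programming. For hardness, take a Subset Sum instance with positive integers $g_1,\dots,g_n$ and target $g$, where $0\le g\le\bar g:=\sum_jg_j$. Use the costs of Theorem 1, and set $\mathbb E[x_0]=g$.

Give the last stage the default data of Step 1, and add the constraint $U^2=X$ for player 2. The band of that player already imposes $U^2=0$. So (5) and (6a) can be satisfied at this stage exactly when $X=0$, and the stage leaves $Y=0$. Its effect on $Z$ is erased by the next relay.

Continuing backward, for $j=1,\dots,n$, apply the relay and add $g_j[Z]_0^1$ to $Y$. Finish with the T1 stage $X\leftarrow X+[Y]_0^{\bar g}$. Each relay has input $0$, so its possible outputs are exactly $-1,0,1$. A run therefore ends at $X=g$ if and only if it selects a subset with sum $g$.

Every band used contains $0$. Hence the profile with $U_0^1=-g$ and all other controls zero is feasible, and Assumption 1 holds. ∎

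**Remark 3.** The absence of folds is easy to test. The extreme slopes of a stage are found by including all optional terms $B_k^im_k^i$ of one sign. The shared reserve constraint in the microgrid example of [1] is not a band, so Theorem 2 does not cover it.

## V. Numerical Illustration

We show the effect of one fold. Take $K=3$, $\mathbb E[x_0]=0$, the costs of Theorem 1, and the following stages. Controls that are not displayed are fixed at zero.

| $k$ | Mean dynamics | Band |
|---|---|---|
| 0 | $X_1=X_0+U_0^1$ | $-4\le U_0^1\le4$ |
| 1 | $X_2=-X_1+2U_1^2$ | $-1\le U_1^2-X_1\le1$ |
| 2 | $X_3=X_2$ | $U_2^1=2X_2$ |

Stage 1 is of type T4 with $\epsilon=1$. Equations (6)–(7) give
$$X_2=X_1-2[X_1]_{-1}^1,\qquad\lambda_1^1=-4X_2,\qquad U_0^1=[4X_2]_{-4}^4.$$
Shooting backward from $X_3=\xi$ with $|\xi|<1$ gives three values of $X_1$, namely $\xi-2$, $-\xi$ and $\xi+2$. They lead to $X_0=-2-3\xi$, $-5\xi$ and $2-3\xi$, respectively. Only the first branch continues to $\xi<-1$, and only the third continues to $\xi>1$. Every single-valued shooting rule therefore has a jump.

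There are five equilibrium trajectories supported by multipliers, with
$$(X_1,X_2)=(0,0),\qquad\pm(8/3,\,2/3),\qquad\pm(4,\,2).$$
In Theorem 1, the choice of a branch at each of $n$ such stages encodes a node of the line.

## VI. Conclusion

A scalar state does not by itself make the LCP of [1] tractable. For band constraints, a solution always exists and can be found in polynomial time, given the gains, when no stage is a fold. Folds with an arbitrarily small negative slope make the problem UEOPL-hard for two players, and one further constraint makes solvability NP-complete. We have not determined where the band problem lies between UEOPL and PPAD. Its complexity for time-invariant data also remains open.
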